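# Greedy Scheduling over Multi-Rate Channels: Optimal Throughput and a Sharp Worst-Case Factor of Two in Asymptotic Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink with $n$ users and $n$ channels. Let $I(b)$ be the decay-rate, as $n\to\infty$, of the probability that the largest packet delay exceeds $b$, and let $I^*(b)$ be its best possible value. For unit-capacity ON-OFF channels, Ji, Gupta, Sharma, Lin and Shroff proved that the greedy policy D-SSG is throughput-optimal and *near-optimal*: $I(b+1)\ge I^*(b)$ for all $b$. They asked whether some policy has both properties on 0-$K$ channels with $K>1$. We show that the answer is no, and determine the best guarantee that remains possible.

Our model has independent, identically distributed Markov links with peak rate $K$ and positive transition probabilities. The sources are independent, identically distributed and finite-state Markov, with an idle state that can persist and mean rate below $K$. We give an $O(n^2)$ greedy policy that is throughput-optimal and satisfies $I(2b+1)\ge I^*(b)$ for all $b$. On i.i.d. 0-$K$ channels it is D-SSG itself. For every such channel law with $K\ge2$, the factor two is best possible. Given $\gamma<2$, $s\ge0$ and $\epsilon>0$, we construct a source for which no causal policy satisfies even $I(\gamma b+s)\ge\epsilon I^*(b)$ for all $b$. Near-optimality is already impossible for certain i.i.d. 0-$L$ arrivals.

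## I. Introduction

In an OFDM downlink, the base station assigns hundreds of channels to hundreds of users in every time-slot. The scheduler should support all feasible loads, keep delays small, and run quickly. We measure delay in the *many-channel many-user regime*, by the decay-rate (or *rate-function*) of the steady-state probability that some packet has waited longer than a fixed threshold.

Work in this regime began with queue-length metrics [2], [3], including for multi-rate channels. For delay, Sharma and Lin [4] and Ji et al. [5] showed that serving the oldest packets first maximizes the rate-function on i.i.d. ON-OFF channels of unit capacity. Ji et al. [1] then showed that the simpler *Delay-based Server-Side-Greedy (D-SSG)* policy loses at most one slot in the threshold. Each of these guarantees is met by one policy at all thresholds simultaneously. Qian et al. [6] considered time-correlated ON-OFF channels. Both [1] and [6] leave multi-rate channels open. In particular, [1] asks whether optimal throughput can be combined with optimal or near-optimal delay on i.i.d. 0-$K$ channels.

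Multi-rate channels create a new conflict. A channel of rate $K$ is partly wasted on a queue with fewer than $K$ packets. A scheduler with a loose delay target can wait for the queue to fill. One with a tight target cannot, and the wasted capacity becomes backlog. This raises two questions: *Can one policy still be nearly optimal at every threshold? If not, how large is the unavoidable loss, and can a greedy policy match it?*

Our contributions are as follows. All delay results are under Assumptions 1–3 of Section II.

First, we extend D-SSG to multi-rate Markov channels. The resulting policy has complexity $O(n^2)$, is throughput-optimal, and satisfies $I(2b+1)\ge I^*(b)$ for every $b$ (Theorems 2 and 3). It uses neither the threshold nor the arrival statistics. It is near-optimal if $K=1$, or if no user ever receives more than $K$ packets in a slot.

Second, we prove that the factor two cannot be improved once $K\ge2$ and $K+1$ arrivals per slot are allowed (Theorem 4). For any smaller factor and any given additive shift, there is a source on which no policy keeps even a prescribed fraction of the optimal rate-function at all thresholds. This includes policies that know all the statistics and have unlimited computing power. Thus, on i.i.d. 0-$K$ channels, D-SSG has the best worst-case factor of any policy.

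Third, we show that near-optimality already fails for i.i.d. 0-$L$ arrivals with large $L$ and a suitable load (Theorem 5).

The factor two has a precedent in adversarial scheduling. FIFO is 2-competitive for maximum response time in broadcast scheduling [7], [8], and two is the optimal ratio for capacitated batch scheduling [9]. From Chekuri, Im and Moseley [8] we take the idea of counting requests that no schedule with a given deadline can merge. Those results have no fading, and their lower bounds use adversarial inputs and an offline benchmark. Our lower bounds must instead come from a single stationary source whose law the scheduler knows, and our benchmark is causal.

Section II gives the model, and Section III an upper bound on the rate-function. Section IV presents the greedy policy and its guarantees. Section V gives the impossibility results, and Section VI concludes. Proofs are in the appendices.

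## II. System Model

Time is slotted. There are $n$ FIFO queues $Q_1,\dots,Q_n$ (users) and $n$ servers $S_1,\dots,S_n$ (channels). At the beginning of slot $t$, $A_i(t)$ packets arrive to $Q_i$ and the link rates $C_{i,j}(t)$ are observed. We write $A_i(t_1,t_2)=\sum_{t=t_1}^{t_2}A_i(t)$.

Each server is assigned to at most one queue, and a queue may receive several servers. If $S_j$ is assigned to $Q_i$, it removes up to $C_{i,j}(t)$ consecutive packets from the head of the queue. We call these packets a *batch* and the first of them its *leader*.

A packet that arrived in slot $t'$ has delay $t-t'$ in slot $t$. Let $W(t)$ be the largest head-of-line (HOL) delay at the beginning of slot $t$, with $W(t)=0$ if the system is empty.

**Assumption 1.** The processes $C_{i,j}(\cdot)$ are independent copies of a fixed stationary Markov chain, and are independent of the arrivals. Its state space is a subset of $\{0,\dots,K\}$ containing $0$ and $K\ge1$. All its transition probabilities $p_{xy}$ are at least $q>0$. Its stationary law is $\pi$.

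This includes i.i.d. 0-$K$ channels, where each link has rate $K$ with a fixed probability in $(0,1)$ and rate $0$ otherwise.

**Assumption 2.** The arrival processes are independent across users. Each $A_i(\cdot)$ takes values in $\{0,\dots,L\}$, has mean $\lambda_i>0$, and is a function of a stationary irreducible finite-state Markov chain. This chain has an *idle* state, which produces no packets and has a self-loop.

**Assumption 3.** All users have the same arrival law. It does not depend on $n$, and its mean is $\lambda<K$.

Assumption 3 is used only for delay. Our class of sources is narrower than that of [1], but it contains the i.i.d. 0-$L$ arrivals and the two-state Markov arrivals considered there.

We use a standard Chernoff bound [11, Sec. 3.1]. Let $\phi_1(\cdot),\dots,\phi_n(\cdot)$ be independent copies of a function of a stationary irreducible finite Markov chain, with mean $\bar\phi$. For each $\delta>0$ there is $\kappa>0$ such that, for all sufficiently large $t$ and all $n\ge1$,
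$$\mathbb P\Big(\Big|\sum_{i=1}^n\sum_{\tau=1}^t(\phi_i(\tau)-\bar\phi)\Big|>\delta nt\Big)\le e^{-\kappa nt}.\tag{1}$$

### A. Performance Objectives

The state of the system consists of the source states, the link rates and the delays of all queued packets. The system is *stable* if this chain is positive recurrent on the states reachable from the empty system with idle sources. For fixed $n$, a policy is *throughput-optimal* if it stabilizes every arrival rate vector strictly inside the region that some policy can support.

For delay, a *policy* is a scheduling rule for each large $n$ under which the system is stationary. It may be randomized, and may use all the statistics and the whole history, including the source states. It must be *causal*: given the history through slot $t$, the sources and links evolve according to their Markov laws. Its rate-function is
$$I(b)\triangleq\liminf_{n\to\infty}\frac{-1}{n}\log\mathbb P(W(0)>b).$$
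For an integer $b\ge0$, let $I^*(b)$ be the supremum of $I(b)$ over all policies.

Following [1], a policy is *rate-function delay-optimal* if $I(b)=I^*(b)$ for all $b$, and *near-optimal* if $I(b+1)\ge I^*(b)$ for all $b$. More generally, it has *stretch* $\gamma\ge1$ and *shift* $s\ge0$ if
$$I(\gamma b+s)\ge I^*(b)\quad\text{for all integers }b\ge0.$$

## III. An Upper Bound on the Rate-Function

With multi-rate channels, the work that a user brings depends on how long its packets may wait. The *span* of a set of packets is the largest difference between their arrival times. Split the packets that arrive to $Q_i$ during $[t_1,t_2]$ into groups of consecutive packets, each of size at most $K$ and span at most $d$. Let $N_i^d(t_1,t_2)$ be the least possible number of groups, and let $N^d=\sum_iN_i^d$. Define
$$I_A^d(t,x)\triangleq\lim_{n\to\infty}\frac{-1}{n}\log\mathbb P\big(N^d(1,t)>n(t+x)\big),\qquad I_A^d(x)\triangleq\inf_{t\ge1}I_A^d(t,x).$$
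If $\mathbb P(N_1^d(1,t)>t+x)>0$, Cramér's theorem gives
$$I_A^d(t,x)=\sup_{\theta\ge0}\big[\theta(t+x)-\log\mathbf E\,e^{\theta N_1^d(1,t)}\big].\tag{2}$$
Otherwise $I_A^d(t,x)=\infty$. In both cases, the probability in the definition is at most $e^{-nI_A^d(t,x)}$ for every $n$.

For the channels, define
$$H_i(t)\triangleq\frac1n\sum_{j=1}^n\log\frac1{p_{C_{i,j}(t),0}}.$$
Thus $e^{-nH_i(t)}$ is the conditional probability that all links of user $i$ have rate $0$ in slot $t+1$. Put
$$I_S\triangleq\log\frac1{\pi(0)},\qquad I_E\triangleq\mathbf E H_i(t),\qquad I_X\triangleq\log\frac1{p_{00}}.$$
All three are positive, and $I_E\ge I_S$ by Jensen's inequality. They coincide for channels that are i.i.d. in time. Let $\chi(0)=0$ and $\chi(c)=I_E+(c-1)I_X$ for $c\ge1$, and set
$$J_d(b)\triangleq\min\Big\{I_S+bI_X,\ \min_{0\le c\le b}\big[I_A^d(b-c)+\chi(c)\big]\Big\}.$$

**Theorem 1.** *Under Assumptions 1–3, $I^*(b)\le J_b(b)$ for every integer $b\ge0$.*

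The proof, in Appendix A, adapts [1, Theorem 1], with groups in place of packets.

*Remark:* The bound in [6, Theorem 1] charges $I_S$ rather than $I_E$ for the first slot of a disconnection. Its proof treats the queue that holds a leftover packet as independent of past channel states. This fails for policies that favor users with poor channels, as ours does, so we do not use that bound.

## IV. Multi-Rate Server-Side-Greedy (M-SSG)

### A. Algorithm Description

Let $m=\lceil n^{2/3}\rceil$ and $f=\lceil n^{9/10}\rceil$. In each slot $t$ we classify users and links as follows.

- User $i$ is *weak* if fewer than $2f$ of its links have rate $K$.
- A link is *usable* if it has rate $K$, or if it has positive rate and its user is weak.
- User $i$ is *at risk* if $H_i(t)<I_E-n^{-1/4}$. If fewer than $m$ users are at risk, they are *flagged*. Otherwise nobody is flagged.

**M-SSG policy:** In slot $t$, allocate $S_1,\dots,S_n$ in turn. Each server removes as many packets as its link permits, and the chosen queue is updated before the next server is allocated. Ties are broken by any fixed rule.

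1. *Normal mode, $W(t)\le\log n$.* Server $S_j$ considers the non-empty queues to which it has a usable link. It serves a flagged one if there is one. Otherwise it serves one with the largest HOL delay.
2. *Heavy mode, $W(t)>\log n$.* Server $S_j$ serves a non-empty queue $Q_i$ that maximizes $C_{i,j}(t)\cdot(\text{HOL delay of }Q_i+1)$.

The heavy mode is a sequential version of the delay-based MaxWeight rule of [10]. For fixed $K$, a slot takes $O(n^2)$ operations.

If the channels are i.i.d. in time, then $H_i(t)=I_E$ and nobody is flagged. On 0-$K$ channels, the usable links are exactly the ON links. Hence *on i.i.d. 0-$K$ channels, both modes reduce to D-SSG*: each server in turn serves the connected non-empty queue with the oldest packet.

For the analysis we also need a variant with an integer *gate* $g\ge0$. A non-empty queue *passes the gate* if it holds at least $K$ packets or its HOL delay is at least $g$. In normal mode, the variant ignores unflagged queues that do not pass the gate. M-SSG is the case $g=0$.

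### B. Throughput Optimality

**Theorem 2.** *Under Assumptions 1 and 2, M-SSG with any gate is throughput-optimal for every $n$. If Assumption 3 also holds, it is stable for all large $n$.*

The proof is in Appendix B.

### C. Asymptotic Delay Performance

**Theorem 3.** *Under Assumptions 1–3, M-SSG satisfies $I(b+d+1)\ge J_d(b)$ for all integers $b,d\ge0$. In particular,*
$$I(2b+1)\ge I^*(b)\quad\text{for all integers }b\ge0.$$
*If $K=1$ or $L\le K$, then M-SSG is near-optimal.*

The idea is the following. Suppose a rate-$K$ server takes a batch whose leader has waited at least $d$ slots. Either the batch is full, or the next packet of that user arrives more than $d$ slots after the leader. So a schedule that keeps all delays at most $d$ needs a separate batch for each such leader. Once its delay reaches $d$, the greedy policy therefore wastes no more capacity than that schedule, and further growth in delay must come from arrivals or disconnections.

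Two lemmas, proved in Appendix C, confine the analysis to a short window.

**Lemma 1.** *Under Assumptions 1–3, M-SSG with any fixed gate satisfies $\mathbb P(W(0)>\log n)=e^{-\omega(n)}$.*

**Lemma 2.** *Under Assumptions 2 and 3, suppose that $I_A^d(x)>0$ for some $x\ge0$. Then there are $\delta,\kappa>0$ such that $\mathbb P(N^d(1,t)\ge(1-\delta)nt)\le e^{-\kappa nt}$ for all sufficiently large $t$ and all $n$.*

The main estimate, proved in Appendix D, covers both the gated and the ungated policy.

**Proposition 1.** *Let Assumptions 1–3 hold. Take integers $d\ge0$, $g\in\{0,d\}$ and $b\ge g$, and put $\nu=\mathbb 1_{\{g>0\}}$. Then M-SSG with gate $g$ satisfies*
$$I(b+d-g+1+\nu)\ge\min\{\chi(b+1-g),\,J_d(b)\}.$$

*Proof of Theorem 3.* Take $g=0$ and note that $\chi(b+1)\ge I_S+bI_X\ge J_d(b)$. This gives the first claim. The second follows from Theorem 1 with $d=b$. For the third, take $d=0$. If $K=1$, then $N^0=N^b$. If $L\le K$, then $N^b(1,t)\le N^0(1,t)\le nt$, so $I_A^0=I_A^b=\infty$. In both cases $J_0(b)=J_b(b)$. ∎

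Taking $d=g$ and $b=g+\sigma$ in Proposition 1, and using that $I_A^g$ and $\chi$ are non-decreasing, gives the benchmark for the next section.

**Corollary 1.** *Under Assumptions 1–3, for all integers $g\ge1$ and $\sigma\ge0$,*
$$I^*(g+\sigma+2)\ge\min\{I_S+\sigma I_X,\ I_A^g(g)\}.$$

## V. No Policy Can Guarantee a Smaller Stretch

**Theorem 4.** *Fix any channel law satisfying Assumption 1 with $K\ge2$. For all $\gamma\in[1,2)$, $s\ge0$ and $\epsilon>0$, there is an arrival law satisfying Assumptions 2 and 3, with $L=K+1$, under which every policy has*
$$I(\gamma b+s)<\epsilon\,I^*(b)\quad\text{for some integer }b\ge0.$$

The source, constructed in Appendix E, passes through stages $1,\dots,r$. Each stage is much rarer than the one before, and stage $j$ corresponds to a threshold $b_j\approx2^jB$. It contains silent gaps of length about $2b_j$. A scheduler that can wait across these gaps wastes nothing. A scheduler that cannot wait accumulates almost $b_j$ slots of backlog.

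A policy designed for $b_j$ alone waits through all the earlier stages and pays only in stage $j$. A policy with stretch below two cannot wait in any stage, since it does not know whether the next stage will occur. Its backlog therefore approaches $b_1+\dots+b_r\approx2b_r$.

Theorems 3 and 4 give the following classification.

**Corollary 2.** *Fix a channel law satisfying Assumption 1, and fix $L$. Consider the stretches $\gamma\ge1$ that can be guaranteed, with a shift independent of the arrival law, for all arrival laws satisfying Assumptions 2 and 3. The smallest is $1$ if $K=1$ or $L\le K$, and is $2$ otherwise. M-SSG attains it with shift $1$.*

The source in Theorem 4 has many states. The next theorem, proved in Appendix F, shows that a multiplicative loss also occurs with memoryless arrivals. We have not optimized its constant.

**Theorem 5.** *Fix any channel law satisfying Assumption 1 with $K\ge2$, and any $s\ge0$. Let $L\equiv1\pmod K$ be sufficiently large. Suppose that, independently in each slot, each user receives $L$ packets with probability $K/(L+2K-2)$ and none otherwise. Then no policy has stretch $1.001$ and shift $s$.*

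With $s=1$, this answers the question of [1]. On i.i.d. 0-$K$ channels with these arrivals, no policy is rate-function delay-optimal or near-optimal, even if throughput optimality is not required.

## VI. Conclusion

On unit-capacity channels, one policy can nearly match the best policy for every delay threshold. On multi-rate channels this is impossible in general, because different thresholds call for different amounts of batching. In our model the worst-case loss is exactly a factor of two in the threshold, and a throughput-optimal greedy policy attains it.

Our delay results are asymptotic and concern statistically identical users. The sources in Section V depend on the prescribed shift. We have not determined the best stretch for i.i.d. arrivals, which lies between $1.001$ and $2$ when $K\ge2$ and $L$ is unrestricted. Users with different channel laws are also not covered.

## Appendix A: Proof of Theorem 1

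If $Q_1$ receives a packet in slot $1$ and all its links have rate $0$ in slots $1,\dots,b+1$, then $W(b+2)>b$. This event has probability $\mathbb P(A_1(1)>0)\,e^{-n(I_S+bI_X)}$. Hence $I(b)\le I_S+bI_X$.

Now fix $t\ge1$, $0\le c\le b$ and $\delta>0$, and let $\tau=t+b-c$. Let $\mathcal E$ be the event that $N^b(1,t)>n\tau$ and that $H_i(\tau)\le I_E+\delta$ for all $i$. The two conditions are independent, and the probability of the second tends to one by Hoeffding's inequality.

Suppose that $\mathcal E$ occurs and that $W\le b$ throughout $[1,\tau]$. At most $n\tau$ batches are sent in these slots, and each has span at most $b$. So some packet that arrived in $[1,t]$ is still queued at the end of slot $\tau$. By causality, with conditional probability at least $e^{-n(\chi(c)+\delta)}$, all links of its queue have rate $0$ in the next $c$ slots. In that case $W(t+b+1)>b$. Stationarity now gives
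$$(t+b+1)\,\mathbb P(W(0)>b)\ge\mathbb P(\mathcal E)\,e^{-n(\chi(c)+\delta)}.$$
Thus $I(b)\le I_A^b(t,b-c)+\chi(c)+\delta$. Take the infimum over $t$, $c$ and $\delta$. ∎

## Appendix B: Proof of Theorem 2

Fix $n$. For a vector $\mathbf y\ge0$, let $\psi(\mathbf y)=n\,\mathbf E\max_iC_{i,1}(0)y_i$. No policy has a long-run $\mathbf y$-weighted departure rate above $\psi(\mathbf y)$. So for arrival rates strictly inside the supportable region, there is $\eta>0$ with
$$\sum_i\lambda_iy_i+\eta\max_iy_i\le\psi(\mathbf y)\quad\text{for all }\mathbf y\ge0.\tag{3}$$
Assigning each server to a uniformly chosen user with a rate-$K$ link shows that $\psi(\mathbf y)\ge K(1-(1-q)^n)\sum_iy_i$. Hence (3) also holds under Assumption 3 for large $n$. We prove that (3) implies stability.

Start with empty queues and stationary sources and links. Give each packet the *weight* delay${}+1$, and give an absent packet weight $0$. Let $V(t)$ be the total weight at the beginning of slot $t$.

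Let $y_i$ be the HOL weight of $Q_i$ at the beginning of slot $t-k$, and let $y=\max_iy_i$. Since the links mix, we can fix $k$ so that, given the history through slot $t-k$, the expectation of $\sum_j\max_iC_{i,j}(t)y_i$ is at least $\psi(\mathbf y)-\eta y/2$.

For $\delta>0$, extend the stationary arrival processes to the past and put
$$R=\max_i\sup_{z\ge0}\big(|A_i(t-k-z+1,t-k)-\lambda_iz|-\delta z\big).$$
By (1), $R$ has a finite mean, which does not depend on $t$. In slot $t-k$, queue $Q_i$ holds at most $(\lambda_i+\delta)y_i+R$ packets.

Let $l\le(k+1)nK$, and let $z$ be the weight of the $l$-th packet of $Q_i$ in slot $t-k$. At most $l+L$ packets arrived to $Q_i$ in the $y_i-z$ slots starting with the arrival slot of its HOL packet. Hence
$$\lambda_i(y_i-z)\le l+L+2\delta y+2R.$$
Every packet that a server could take in slot $t$ is among the first $(k+1)nK$ packets of its queue, counted from slot $t-k$. So the weight of any such packet of $Q_i$, present or absent, is within $\Gamma=M(1+\delta y+R)$ of $y_i$. Here $M\ge1+\log n$ is a constant independent of $\delta$ and $t$.

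In heavy mode, server $S_j$ therefore removes weight at least $\max_iC_{i,j}(t)y_i-3K\Gamma$. In normal mode we have $y\le2\Gamma$, so the same bound holds trivially.

The weight added between slots $t$ and $t+1$ is at most the number of packets present in slot $t-k$, plus $(k+1)nL$. Using (3),
$$\mathbf E[V(t+1)-V(t)]\le-(\eta/2-M'\delta)\,\mathbf Ey+M'',$$
where $M'$ is independent of $\delta$, and both constants are independent of $t$. Choose $\delta<\eta/(2M')$ and sum over $t$. The time averages of $\mathbf EW(t)$ are then bounded.

Each set $\{W\le w\}$ contains finitely many states, so some state is positive recurrent. The state with empty queues, idle sources and all rates equal to $K$ is accessible from every state. It is therefore positive recurrent. ∎

## Appendix C: Proofs of Lemmas 1 and 2

Put $D=mL(1+\log n)$. In normal mode, any $m$ queues hold at most $D$ packets. In particular, at most $D$ servers serve flagged queues.

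A *hole* is a set of $m$ users and $m$ servers with no rate-$K$ link between them. Given the past, a slot has a hole with probability at most $4^n(1-q)^{m^2}=e^{-\omega(n)}$. Also, each user has fewer than $qn/2$ links of rate $K$ with conditional probability at most $e^{-qn/8}$, independently across users.

### A. Proof of Lemma 1

Call a slot *good* if it has no hole and every user has at least $qn/2$ links of rate $K$. For large $n$, nobody is weak in a good slot, and a slot fails to be good with conditional probability at most $e^{-qn/9}$.

Fix $\delta>0$ with $\lambda<(1-2\delta)K$. Let $w$ be a large integer and $t=\lfloor w/(2K)\rfloor$. Suppose that $W(1)\le w$. Let $\mathcal P$ be the set of packets present in slot $1$ that arrived in $[1-w,\,t+1-w]$. If all of $\mathcal P$ is served by the end of slot $t$, then $W(t+1)<w$.

During $[1,t]$, all delays are below $w+t$, and packets of $\mathcal P$ have delay at least $w-t\ge g$. Moreover, $K(w-t)>(K-1)(w+t)$. Consider a server in a good slot that has, at its turn, a rate-$K$ link to a queue holding a packet of $\mathcal P$. In either mode, it takes a rate-$K$ batch with leader in $\mathcal P$. The only exceptions are the at most $D$ servers that go to flagged queues in normal mode. In total there are at most $|\mathcal P|/K+n$ such batches, because in each queue all but one of them contain $K$ packets of $\mathcal P$.

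Suppose that $\mathcal P$ is not exhausted by the end of slot $t$. A good slot after which at least $m$ queues hold packets of $\mathcal P$ contains at least $n-2D$ such batches. After the first slot that leaves fewer than $m$ such queues, at most $mL(t+1)$ packets of $\mathcal P$ remain. Each later good slot removes at least $qn/2-D$ of them. So the number of good slots in $[1,t]$ is at most
$$\frac{|\mathcal P|/K+n}{n-2D}+1+\frac{mL(t+1)}{qn/2-D}.$$
If $|\mathcal P|\le(1-2\delta)Kn(t+1)$, this is below $(1-\delta)t$ for all large $n$ and $w$.

The probability that more than $(1-2\delta)Kn(t+1)$ packets arrive in $t+1$ given slots is bounded by (1). The probability that at least $\delta t$ of the $t$ slots are not good is at most $2^te^{-q\delta nt/9}$. Hence there is $\kappa>0$ such that, for all large $n$ and $w$,
$$\mathbb P(W(t+1)\ge w)\le\mathbb P(W(1)>w)+e^{-\kappa nw}.$$
By stationarity, $\mathbb P(W(0)=w)\le e^{-\kappa nw}$. Sum over $w>\log n$. ∎

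### B. Proof of Lemma 2

Suppose first that $\mathbf EN_1^d(1,k)<k$ for some $k$. The count $N_1^d(1,t)$ is at most the sum of the counts of $\lceil t/k\rceil$ successive blocks of $k$ slots. The source chain is aperiodic, so these blocks form a stationary irreducible finite Markov chain. The claim then follows from (1).

Otherwise, $Z_t=N_1^d(1,t)-t$ has $\mathbf EZ_t\ge0$ for all $t$. We show that $I_A^d(x)=0$ for every $x$, contrary to the hypothesis.

Call slot $\tau$ a renewal if the source is idle throughout $[\tau-d,\tau]$. The cycles between renewals are i.i.d. with exponential tails, and no group contains packets from two cycles. The increment of $Z_t$ over a cycle has non-negative mean, and equals $-1$ with positive probability. It therefore has positive variance. The law of large numbers (if the mean is positive) or the central limit theorem for regenerative processes (if it is zero) gives $\mathbf EZ_t^+\to\infty$; see [12, Sec. VI.3].

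Fix $\delta\in(0,1)$, and let $\mathbb Q$ have density $1+\delta(\mathbb 1_{\{Z_t>0\}}-\mathbb P(Z_t>0))$. Then $\mathbf E_{\mathbb Q}Z_t\ge\delta\,\mathbf EZ_t^+>x$ for large $t$. In particular, $\mathbb P(Z_t>x)>0$. By Jensen's inequality, $\mathbf Ee^{\theta Z_t}\ge e^{\theta x}/(1+\delta)$ for all $\theta\ge0$. So (2) gives $I_A^d(x)\le\log(1+\delta)$. Let $\delta\to0$. ∎

## Appendix D: Proof of Proposition 1

We may assume $I_A^d(b)>0$, since otherwise $J_d(b)=0$. Put
$$\ell=d-g,\qquad b'=b+\ell+1+\nu,\qquad a=-b'-1,$$
and let $T=\lceil\log^2n\rceil$ and $T'=T+\lceil\log n\rceil+b+1$. Throughout, $n$ is large. In particular, $f/K>(3T+1)D$, with $D$ as in Appendix C.

Let $\Omega$ be the event that both of the following hold.

- Every slot of $[-2T,0]$ is in normal mode, has no hole, has fewer than $m$ weak users, and has fewer than $m$ users at risk.
- $N^d(-T',-1)<T(n-3D)$.

By Hoeffding's inequality, a given user is at risk with probability at most $e^{-\kappa\sqrt n}$ for some $\kappa>0$. So at least $m$ users are at risk with probability at most $2^ne^{-\kappa m\sqrt n}=e^{-\omega(n)}$. Holes and weak users are controlled by the bounds in Appendix C. Lemmas 1 and 2 cover the remaining conditions. Hence $\mathbb P(\Omega^c)=e^{-\omega(n)}$.

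Assume that $\Omega$ occurs and $W(0)>b'$. Call a packet *critical* if it arrived in slot $a$ or earlier. Some queue $Q_{i^*}$ holds a critical packet throughout $[a,-1]$. Let $u$ be the first slot of $[a+d,-1]$ that begins with fewer than $f$ critical packets in the system, or $u=0$ if there is none. Put $c=-u$.

**Step 1: The last $c$ slots are outages.** A slot is an *outage* for user $i$ if fewer than $2f$ of its links have positive rate.

In a slot of $[u,-1]$, queue $Q_{i^*}$ passes the gate. Every server with a usable link to it serves either a flagged queue or a critical packet. So $i^*$ has fewer than $D+f\le2f$ usable links. It is therefore weak, all its positive links are usable, and the slot is an outage for $i^*$.

Similarly, if $i^*$ is at risk in a slot of $[a,-1]$, then it is flagged and has at most $D$ usable links. That slot is also an outage for $i^*$.

For $1\le k\le b+1$, let $\mathcal O_k$ be the following channel event. For some user $i$ and some $k'\in[k,b+1]$, slots $-k',\dots,-1$ are outages for $i$, and either $k'=b+1$ or $i$ is not at risk in slot $-k'-1$. Let $\mathcal O_0$ be the sure event. Extending the run of outages of $i^*$ backwards shows that $\mathcal O_k$ occurs for every $k\le\min\{c,b+1\}$.

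An outage for user $i$ in slot $t$ has probability at most $e^{-nI_S+o(n)}$. Given the earlier channel states, its probability is at most
$$\binom n{2f}q^{-2f}e^{-nH_i(t-1)}=e^{-nH_i(t-1)+o(n)}.$$
In an outage slot, $H_i=I_X+o(1)$. Therefore
$$\mathbb P(\mathcal O_k)\le\exp\big(-n\min\{\chi(k),\,I_S+bI_X\}+o(n)\big).\tag{4}$$

If $c\ge b+1-g$, then $\mathcal O_{b+1-g}$ occurs. In Steps 2–4 we assume $c\le b-g$, which is equivalent to
$$a+d\le u-2-\nu.\tag{5}$$

**Step 2: A run of saturated slots.** Let $h(t)=\min\{t-\ell,a\}$. At any moment in slot $t$, call a queue *due* if it passes the gate and its HOL packet arrived by slot $h(t)$. A queue that is due at the end of a slot was due throughout that slot. Call the slot *saturated* if at least $m$ queues are due at its end. Call a batch *regular* if it is taken from a due queue over a link of rate $K$.

Consider a saturated slot in $[-2T,0]$. Since it has no hole, at least $n-m$ servers have a rate-$K$ link to a queue that stays due. Each of them serves a flagged queue or a due queue. At most $D$ servers go to flagged users, and at most $D$ go to weak users. So the slot contains at least $n-3D$ regular batches.

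By (5) and the definition of $u$, slot $u-1$ begins with at least $f>D$ critical packets. Hence at least $m$ queues hold critical packets at the end of every slot of $[a+d,u-2]$. These queues are due, so these slots are saturated.

**Step 3: Packets that cannot share a group.** Consider any run of saturated slots ending at $u-2$. *Mark* the leaders of its regular batches. In each queue, also mark the 1st, $(K+1)$-st, $(2K+1)$-st, … of the critical packets present at the beginning of slot $u-1$.

We claim that no group of consecutive packets with size at most $K$ and span at most $d$ contains two marked packets. Let $x$ precede $y$ in the same queue, with both marked.

- If $x$ was marked in slot $u-1$, or leads a batch of $K$ packets, then $y$ is at least $K$ positions behind $x$.
- Otherwise $x$ leads a regular batch of fewer than $K$ packets, which empties its queue in some slot $t$. Then $x$ arrived by slot $t-d$. This follows from the definition of $h(t)$ if $g=0$, and from the gate if $g=d$. Packet $y$ arrived after slot $t$.

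This proves the claim. So $N^d(t_1,t_2)$ is at least the number of marked packets that arrived in $[t_1,t_2]$.

A run of $T$ saturated slots ending at $u-2$ would give $T(n-3D)$ marked packets with arrival times in $[-T',-1]$. This is excluded on $\Omega$. So the maximal saturated run $[t_0,u-2]$ has length $u-1-t_0<T$. Also $t_0\le a+d$, and slot $t_0-1$ is not saturated. From now on we use this run.

**Step 4: Counting.** There are at least $(u-1-t_0)(n-3D)+f/K$ marked packets. Those that arrived by slot $h(t_0-1)$ were present at the end of slot $t_0-1$. At most $D$ of them were then in due queues. The others were in queues that failed the gate, which is possible only if $\nu=1$. Such a queue held fewer than $K$ packets. At most one of these is marked, because a rate-$K$ batch led by one of them also removes the later ones, and the marks made in slot $u-1$ are $K$ positions apart.

Hence the number of marked packets that arrived in $(h(t_0-1),a]$ is at least
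$$(u-1-t_0)(n-3D)+f/K-D-\nu n\;>\;n(u-1-t_0-\nu).$$
The right side is positive by (5). So the interval is non-empty, $h(t_0-1)=t_0-1-\ell$, and the interval has length $t=a-t_0+1+\ell$. Substituting the values of $a$ and $u$ gives $u-1-t_0-\nu=t+b-c$. Thus
$$N^d(a-t+1,a)>n(t+b-c)\quad\text{for some }t\in[1,T].$$

**Step 5: Union bound.** Arrivals and channels are independent, so
$$\mathbb P(W(0)>b')\le\mathbb P(\Omega^c)+\mathbb P(\mathcal O_{b+1-g})+T\sum_{c=0}^{b-g}\mathbb P(\mathcal O_c)\,e^{-nI_A^d(b-c)}.$$
The proposition follows from (4). ∎

## Appendix E: Proof of Theorem 4

**Parameters.** Choose $r$ with $2^{r+1}-2-r>\gamma2^r$. Let $\Phi_1=\log(10r)$, and define recursively
$$\beta_j=\Phi_j/\epsilon+3,\qquad\rho_j=\frac{e^{-2^{r+1}\beta_j}}{5r},\qquad\Phi_{j+1}=\Phi_j+\log\frac1{\rho_j}.$$
Choose an integer $\sigma$ with $\sigma I_X\ge\beta_r$. For a multiple $B$ of $K-1$ and $1\le j\le r$, put
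$$g_j=2^jB,\qquad x_j=g_j-B,\qquad b_j=g_j+\sigma+2,\qquad d_j=\lfloor\gamma b_j+s\rfloor.$$
We have $\sum_jx_j=(2^{r+1}-2-r)B$. So we can fix $B\ge5\beta_r$ large enough that
$$d_j<2g_j\ \text{ for all }j,\qquad d_r<\sum_jx_j-r.\tag{6}$$

**The source.** Let $M_j=Kx_j/(K-1)$. *Pattern $j$* begins with $Kx_j$ slots of $K+1$ arrivals each. It continues with $M_j$ copies of the following pair:

- a *gap* of $2g_j-1$ slots with no arrivals;
- a *run* of $K(2g_j-1)-(K-1)$ slots with $K+1$ arrivals each.

Each pair has $K-1$ fewer packets than $K$ times its length. So the whole pattern has exactly $K$ packets per slot on average. The number of packets in a run is $1$ modulo $K$.

Let $U$ be the total length of the $r$ patterns, and let $\Lambda\ge U$ be a large integer. *Stage $j$* lasts $4\Lambda$ slots. Pattern $j$ starts in its $(\Lambda+1)$-st slot, and every slot outside the pattern has $K$ arrivals.

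The source has one idle state and one state for each slot of each stage. From the idle state it starts stage $1$ with probability $1/\Lambda$, and otherwise stays idle. After stage $j<r$, it starts stage $j+1$ with probability $\rho_j$, and otherwise becomes idle. After stage $r$ it becomes idle. We call an excursion from the idle state a *session*.

Assumptions 2 and 3 hold with $L=K+1$. The idle state has stationary probability at least $1/(4r+1)$. Every other state has probability at most $1/\Lambda$, and at most $\rho_j/\Lambda$ if it lies beyond stage $j$.

**Part 1: $\epsilon I^*(b_j)>\Phi_j$ for every $j$.** Fix $j$ and let $\theta=\beta_j/B\le1/5$. The *excess* of a time interval is its count $N_1^{g_j}$ minus its length. An interval inside a session has excess at most $U$, because each slot needs one group, or at most two inside a pattern.

Suppose the interval begins and ends outside the patterns. It then contains exactly $K$ packets per slot on average. Cut it at every gap of every pattern $l\ge j$. Within a piece, any $K$ consecutive packets come from at most two successive slots with arrivals. These slots are at most $g_j$ apart, since $2g_l\le g_j$ for $l<j$. So a piece with $P$ packets needs $\lceil P/K\rceil\le(P+K-1)/K$ groups. Hence the excess is at most $1+\sum x_l$, summed over the patterns $l\ge j$ in the interval.

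Now consider $[1,t]$. The *first session* is the one in progress in slot $1$ or, if there is none, the next to start. Let $Z$ be the positive part of the excess of its intersection with $[1,t]$. There are three cases.

- Slot $1$ or slot $t$ lies in a pattern of this session. This has probability at most $2U/\Lambda$, and $Z\le U$.
- Otherwise, the session reaches stage $j+1$. This has probability at most $4r\rho_j+\rho_j\le5r\rho_j$, and $Z\le2^{r+1}B$.
- In the remaining case, $Z\le1+x_j$.

By the choice of $\rho_j$, for large $\Lambda$ we get
$$\mathbf Ee^{\theta Z}\le\frac{2U}\Lambda e^{\theta U}+5r\rho_je^{2^{r+1}\beta_j}+e^{\theta(1+x_j)}\le3e^{\theta(1+x_j)}.$$

Let $G_1,G_2,\dots$ be the lengths of the idle periods after the first session. They are i.i.d. geometric with mean $\Lambda$, and independent of $Z$. Since the count is subadditive,
$$N_1^{g_j}(1,t)-t\le Z+Y,\qquad Y=\sup_{k\ge0}\sum_{l=1}^k(U-G_l).$$
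We have $\mathbf Ee^{-\theta G_1}\le1/(\theta\Lambda)$. So $\mathbf Ee^{\theta Y}\le\sum_{k\ge0}(e^{\theta U}/(\theta\Lambda))^k\le2$ for large $\Lambda$.

Fix $\Lambda$ so that these bounds hold for all $j$. They are uniform in $t$, so (2) gives
$$I_A^{g_j}(g_j)\ge\theta(g_j-1-x_j)-\log6\ge\beta_j-2.$$
Corollary 1 now yields $I^*(b_j)\ge\beta_j-2>\Phi_j/\epsilon$.

**Part 2: Every policy has $I(d_j)\le\Phi_j$ for some $j$.** Let $\mathcal E_j$ be the event that every source is idle in slot $0$, starts its next session in $[1,\Lambda]$, and reaches stage $j$ in that session. Since $(1-e^{-1})/(4r+1)\ge1/(10r)$, we have $\mathbb P(\mathcal E_j)\ge e^{-n\Phi_j}$. Let $\mathcal V_j$ be the event that $W(t)>d_j$ for some $t\in[1,4j\Lambda]$.

Suppose that $I(d_j)>\Phi_j$ for all $j$. By stationarity, $\mathbb P(\mathcal V_j\mid\mathcal E_j)\to0$.

Both $\mathcal E_j$ and $\mathcal V_j$ are determined by the history through slot $4j\Lambda$. On $\mathcal E_j$, every source is still in stage $j$ in that slot. Given any such history, causality shows that $\mathcal E_r$ has the same probability $(\rho_j\cdots\rho_{r-1})^n$. Therefore
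$$\mathbb P(\mathcal V_j\mid\mathcal E_r)=\mathbb P(\mathcal V_j\mid\mathcal E_j)\to0.$$
For large $n$, there is thus a sample path in $\mathcal E_r$ on which no $\mathcal V_j$ occurs.

On this path, consider the interval $[\Lambda+1,(4r-1)\Lambda]$, of length $t_1=(4r-2)\Lambda$. For every user it lies inside the session and contains all $r$ patterns. So each user receives $Kt_1$ packets in it.

Pattern $j$ ends before slot $4j\Lambda$, and $d_j<2g_j$. Hence all packets that precede a gap of pattern $j$ depart before the next packet of that user arrives. Each of the $M_j-1$ runs between two such gaps is therefore served by batches that contain no other packets. These batches leave at least $K-1$ places unused, counting $K$ places per batch. So the packets of the interval need at least
$$n\Big(t_1+\sum_j(M_j-1)\frac{K-1}K\Big)\ge n\Big(t_1+\sum_jx_j-r\Big)$$
batches.

On the other hand, $d_r<\Lambda$ and $\mathcal V_r$ does not occur. So all these packets are served within $t_1+d_r$ slots, which allow at most $n(t_1+d_r)$ batches. This contradicts (6).

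Combining the two parts, $I(\gamma b_j+s)=I(d_j)\le\Phi_j<\epsilon I^*(b_j)$ for some $j$. ∎

## Appendix F: Proof of Theorem 5

Let $\mu=L/K$ and $v=1-1/K\ge1/2$, so that $\lceil\mu\rceil=\mu+v$. A *burst* of $L$ packets has probability $\alpha=1/(\mu+2v)$, and $\lambda=\alpha L<K$. Put $\xi=2v/\mu$. The symbols $\sim$ and $o(1)$ below refer to $L\to\infty$. We fix a large $L$ before letting $n\to\infty$.

Let $g_1=\lfloor\mu/10\rfloor$, $h=\lceil6\mu\rceil$ and $g_2=2h$. Put $b_j=g_j+2$ and $d_j=\lfloor1.001b_j+s\rfloor$. Then $d_1\sim0.1001\mu$ and $d_2\sim12.012\mu$.

**Part 1: Lower bounds on $I^*(b_1)$ and $I^*(b_2)$.** Let $X$ be the number of bursts of user $1$ in $[1,t]$. For fixed $z>0$ and $\zeta\ge0$, and $\theta=2z/\mu^2$,
$$\log\mathbf Ee^{\theta(\mu+\zeta)X}\le t\alpha\big(e^{\theta(\mu+\zeta)}-1\big)=\theta t\Big(1+\frac{\zeta+z-2v+o(1)}\mu\Big).\tag{7}$$

Grouping each burst separately gives $N_1^{g_1}(1,t)\le(\mu+v)X$. With $\zeta=v$ and $z=0.99v$, the right side of (7) is at most $\theta t$. So $I_A^{g_1}(g_1)\ge\theta g_1\sim0.099\xi$.

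Next, divide time into blocks of $h$ slots, and let $Z$ count the blocks inside $[1,t]$ that have no burst. Two successive bursts more than $g_2$ apart enclose such a block. Cutting between all such pairs of bursts gives $N_1^{g_2}(1,t)\le\mu X+Z+1$. The variable $X$ is increasing in the independent burst indicators, and $Z$ is decreasing. Harris's inequality therefore gives
$$\mathbf Ee^{\theta(\mu X+Z)}\le\mathbf Ee^{\theta\mu X}\,\mathbf Ee^{\theta Z}.$$
Moreover,
$$\log\mathbf Ee^{\theta Z}\le\frac th(1-\alpha)^h(e^\theta-1)=\theta t\,\frac{e^{-6}/6+o(1)}\mu.$$
Take $\zeta=0$ and $z=1.999v$ in (7). Since $e^{-6}/6<0.001v$, we get $\log\mathbf Ee^{\theta N_1^{g_2}(1,t)}\le\theta(t+1)$. So $I_A^{g_2}(g_2)\ge\theta(g_2-1)\sim23.988\xi$.

Since $\xi\to0$, Corollary 1 with $\sigma=0$ gives, for large $L$,
$$I^*(b_1)\ge0.095\,\xi,\qquad I^*(b_2)\ge23.98\,\xi.\tag{8}$$

**Part 2: No policy meets both bounds.** Define a law $\mathbb Q$ by changing only the burst probabilities, in two consecutive phases starting in slot $1$.

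- For $T_1=\lfloor0.09\mu^2/v\rfloor$ slots, the probability is $\alpha_1=\alpha(1+2v/\mu)=1/\mu$.
- For the next $T_2=\lfloor5.97\mu^2/v\rfloor$ slots, it is $\alpha_2=\alpha(1+4v/\mu)$.

The relative entropies per user of the two phases are
$$D_1\sim T_1\frac{2v^2}{\mu^3}\sim0.09\,\xi,\qquad D_2\sim T_2\frac{8v^2}{\mu^3}\sim23.88\,\xi.$$

Suppose a policy has stretch $1.001$ and shift $s$. By (8), $I(d_1)>D_1$ and $I(d_2)>D_1+D_2$. By causality, the likelihood ratio of the history through slot $T_1$ involves only the first phase. Under $\mathbb Q$, its logarithm divided by $n$ converges in probability to $D_1$. For the full history, the limit is $D_1+D_2$. Hence, with $\mathbb Q$-probability tending to one,
$$W(t)\le d_1\ \text{ for all }t\in[1,T_1],\qquad W(T_1+T_2+d_2+1)\le d_2.\tag{9}$$

Call a burst in $[d_1+1,\,T_1-d_1-1]$ *isolated* if its user has no other burst within $d_1$ slots of it. Under (9), an isolated burst shares no batch with other packets, so it needs at least $\mu+v$ batches. The packets arriving in $[1,T_1+T_2]$ therefore need at least $\mu$ batches per burst, plus $v$ per isolated burst. By the law of large numbers under $\mathbb Q$, this lower bound divided by $n$ converges to
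$$T_1+T_2\alpha_2\mu+v(T_1-2d_1-1)\alpha_1(1-\alpha_1)^{2d_1}=T_1+T_2+\big(11.94+0.09e^{-0.2002}+o(1)\big)\mu.$$
Since $0.09e^{-0.2002}>0.073$, this exceeds $T_1+T_2+d_2$ for large $L$. But (9) says that all these packets are served in $T_1+T_2+d_2$ slots, with at most $n$ batches per slot. This is a contradiction. ∎

## References

[1] B. Ji, G. R. Gupta, M. Sharma, X. Lin, and N. B. Shroff, "Achieving optimal throughput and near-optimal asymptotic delay performance in multi-channel wireless networks with low complexity: A practical greedy scheduling policy," *IEEE/ACM Trans. Networking*, 2015. arXiv:1212.1638.

[2] S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, "Scheduling in multi-channel wireless networks: Rate function optimality in the small-buffer regime," in *Proc. ACM SIGMETRICS*, 2009.

[3] S. Bodas, S. Shakkottai, L. Ying, and R. Srikant, "Scheduling for small delay in multi-rate multi-channel wireless networks," in *Proc. IEEE INFOCOM*, 2011.

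[4] M. Sharma and X. Lin, "OFDM downlink scheduling for delay-optimality: Many-channel many-source asymptotics with general arrival processes," in *Proc. Information Theory and Applications Workshop*, 2011.

[5] B. Ji, G. R. Gupta, X. Lin, and N. B. Shroff, "Low-complexity scheduling policies for achieving throughput and asymptotic delay optimality in multi-channel wireless networks," *IEEE/ACM Trans. Networking*, 2014. arXiv:1301.3598.

[6] Z. Qian, B. Ji, K. Srinivasan, and N. B. Shroff, "Achieving delay rate-function optimality in OFDM downlink with time-correlated channels," in *Proc. IEEE INFOCOM*, 2016. arXiv:1601.06241.

[7] J. Chang, T. Erlebach, R. Gailis, and S. Khuller, "Broadcast scheduling: Algorithms and complexity," in *Proc. ACM-SIAM SODA*, 2008.

[8] C. Chekuri, S. Im, and B. Moseley, "Minimizing maximum response time and delay factor in broadcast scheduling," arXiv:0906.2048, 2009.

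[9] S. Im and B. Moseley, "Online batch scheduling for flow objectives," in *Proc. ACM SPAA*, 2013.

[10] M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting, "Scheduling in a queuing system with asynchronously varying service rates," *Probability in the Engineering and Informational Sciences*, vol. 18, 2004.

[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[12] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.
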